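# A FULLY DYNAMIC ALGORITHM FOR GENERALIZED ISOTONIC MEDIAN REGRESSION AND FUSED LASSO PROBLEMS ON A PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic regression and the fused lasso estimate a sequence of $n$ parameters by balancing *deviations* from observations against *separation* penalties between consecutive estimates. A change in one observation can move every estimate. We show that the exact optimum can nevertheless be maintained in polylogarithmic time. The variables lie on a path and range over a fixed interval. The deviation functions are convex and piecewise quadratic with $O(1)$ pieces each, and the separation terms are weighted, possibly asymmetric, $\ell_1$ penalties. After $O(n\log n)$ preprocessing, a deviation function or a separation term can be replaced with $O(\log^3 n\log\log n)$ arithmetic operations in the worst case. A variable can be inserted or deleted within the same amortized bound. The optimal value is then available in constant time, and any estimate in $O(\log n)$ time. The structure also solves the problem on any subinterval of the data. For uniform penalties, and given a bound on the slopes, a variant returns any estimate for tuning parameters chosen at query time. As an application, regression with $k$ monotone pieces is solved in $O(kn\,\mathrm{polylog}\,n)$ time. A cell probe lower bound of $\Omega((\log n/\log\log n)^2)$ shows that the worst-case time per operation is within about one logarithmic factor of optimal.

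**Key words.** isotonic median regression, fused lasso, quantile regression, dynamic algorithms, minimum cut, piecewise monotone regression

**AMS subject classifications.** 90C27, 68P05, 62G08

## 1. Introduction.

The data used in order-restricted estimation often change. Observations arrive out of order, are corrected or reweighted, or are withheld for validation. The question addressed here is whether an exact fit can follow such changes without being recomputed.

We study the problem

$$
\min_{A\le x_1,\dots,x_n\le B}\ \sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-1}g_i(x_i,x_{i+1}),
\tag{1.1}
$$

where

$$g_i(x,x')=d_{i,i+1}(x-x')_++d_{i+1,i}(x'-x)_+ .$$

Each deviation function $f_i$ is convex, continuous, and piecewise quadratic with $O(1)$ pieces. Linear pieces are allowed. The coefficients $d$ are finite and nonnegative. The interval $[A,B]$ is fixed in advance, and its length does not affect the number of operations. We call an index $i$ a *position* and a pair $(i,i+1)$ an *edge*. The componentwise greatest optimal solution, whose existence is shown in section 3, is denoted by $x^*$.

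With piecewise linear deviations, (1.1) is the generalized isotonic median regression (GIMR) problem of Hochbaum and Lu [10]. Their algorithm sweeps a threshold over the breakpoints and repairs a minimum cut in $O(\log n)$ amortized time per breakpoint. It thus follows one cut through a monotone sequence of changes. We maintain the cuts for all thresholds at once, under arbitrary changes.

### 1.1. Special cases and applications.

Let $D=\sum_i\sup|f_i'|$. A coefficient $d_{i,i+1}>D$ forces $x_i\le x_{i+1}$. Otherwise it would pay to lower slightly the maximal run of positions that ends at $i$ and has values above $x_{i+1}$. Large coefficients therefore model order and equality constraints. In such models we assume that a large enough number is known for the whole sequence of updates.

A convex piecewise quadratic function with many pieces is a sum of convex functions with at most two breakpoints each: split its derivative into steps and ramps. The summands can be placed at consecutive positions tied by equality constraints. Individual bounds on the variables are modeled by steep pieces, as in [10]. Hence GIMR with $q$ breakpoints in total is an instance of (1.1) with $O(n+q)$ positions.

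The special cases include weighted isotonic median regression, the quantile fused lasso [7], nearly isotonic regression [22], and their least squares and Huber versions. Leaving out an observation, for cross-validation, amounts to setting one $f_i$ to zero.

### 1.2. Best algorithms to date.

**Static algorithms.** GIMR is solved in $O(q\log n)$ time in [10]. For $O(1)$ pieces per function, Kolmogorov, Pock, and Rolinek [14] give $O(n\log\log n)$ time for piecewise linear deviations and $O(n\log n)$ time for piecewise quadratic deviations. Quadratic deviations take linear time [12, 14]. Any method that solves the problem again spends at least linear time per change.

**Changing data.** Appending observations at one end is handled by prefix algorithms [21, 20]. Least squares isotonic regression is a convex hull problem, to which the technique of Overmars and van Leeuwen [19] applies. For unit-weight isotonic median regression, the heap algorithm of [20] makes a bounded number of heap operations per observation, so retroactive priority queues [5] can be used. With weights, one change can alter a linear number of these operations. Range medians [4] are the special case in which all variables of a subinterval are tied together.

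We know of no earlier algorithm with polylogarithmic update time for weighted isotonic median regression or for the weighted quantile fused lasso.

**Related techniques.** Storing $O(1)$ transition points at each node of a balanced tree is the idea of [19]. It has also been used for envelopes of pseudolines [1] and for Monge matrices [13]. Contracting parts of a chain appears in [14]. Our sums are kept in a range tree [3], and our search is in the spirit of selection from sorted lists [8]. The ingredient that joins these tools is Lemma 5.2. It shows that the value function of a subinterval, with one end fixed at an extreme value, can be evaluated along a single branch of the tree.

### 1.3. Summary of results.

We count arithmetic operations and comparisons at unit cost. When positions are inserted and deleted, $n$ is the largest number present.

**THEOREM 1.1.** *There is a deterministic data structure for (1.1), of size $O(n\log n)$ and built in $O(n\log n)$ time, that supports the following operations.*

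(a) *Replace one $f_i$, or the coefficients of one edge, in $O(\log^3 n\log\log n)$ worst-case time.*

(b) *Insert or delete a position, with given coefficients for the new edges, in $O(\log^3 n\log\log n)$ amortized time.*

(c) *Return the optimal value in $O(1)$ time, any $x_i^*$ in $O(\log n)$ time, and the $\kappa$ constant pieces of $x^*$ in $O(\kappa\log n)$ time.*

(d) *Given $l\le r$, return the optimal value of (1.1) restricted to positions $l,\dots,r$, and any one entry of its greatest solution, in $O(\log^3 n\log\log n)$ worst-case time.*

*If no $f_i$ has a breakpoint, the bounds in* (a), (b), *and* (d) *are $O(\log^2 n)$.*

Table 1 summarizes the comparison. The lower bound is Theorem 7.2.

**TABLE 1.** *Complexities for $O(1)$ pieces per deviation function. The first three rows give the time per change, and the earlier bounds there are for solving again.*

| Problem | Algorithm here | Earlier algorithms known to us |
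|---|---|---|
| Weighted $\ell_1$ or quantile deviations | $O(\log^3 n\log\log n)$ | $O(n\log n)$ [10], $O(n\log\log n)$ [14] |
| Piecewise quadratic deviations | $O(\log^3 n\log\log n)$ | $O(n\log n)$ [14] |
| Least squares fused lasso | $O(\log^2 n)$ | $O(n)$ [12, 14] |
| Estimate for a query-time penalty, piecewise linear deviations, changing data | $O(\log^4 n)$ | solve again |
| $k$ monotone pieces | $O(kn\log^3 n\log\log n)$ | quadratic in $n$, for least squares [6] |

### 1.4. Overview.

Section 2 fixes notation, and section 3 reviews the threshold theorem in the form that we need. Section 4 describes the data structure, and section 5 proves Theorem 1.1. Section 6 treats query-time penalties and cycles. Section 7 gives the application to piecewise monotone regression and the lower bound. Concluding remarks are in section 8. Two routine implementation matters are left to the appendices.

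## 2. Notation and preliminaries.

By an affine change of variable we take $[A,B]=[0,1]$. A prime on a function denotes its right derivative. For $p\le p'$, let $\operatorname{clip}(z,p,p')$ be the point of $[p,p']$ nearest to $z$.

We add dummy positions $0$ and $n+1$, joined to the path by edges with zero coefficients. A *span* is an interval $I=[l,r]$ with $0\le l<r\le n+1$. Its *interior* positions are $l+1,\dots,r-1$. Define $F_I=\sum_{l<i<r}f_i$ and

$$
G_I(u,v)=\min\Big\{\sum_{l<i<r}f_i(x_i)+\sum_{l\le i<r}g_i(x_i,x_{i+1})\ :\ x_l=u,\ x_r=v,\ 0\le x_i\le1\Big\}.
\tag{2.1}
$$

The function $G_I$ is convex on $[0,1]^2$. For a single edge it equals $g_l$. For $I=[0,n+1]$ it is constant and equals the optimal value of (1.1). If $l<k<r$, $L=[l,k]$, and $R=[k,r]$, then

$$
G_I(u,v)=\min_{0\le z\le1}\ G_L(u,z)+f_k(z)+G_R(z,v).
\tag{2.2}
$$

The letters $a,b$ always denote elements of $\{0,1\}$. The four numbers $G_I(a,b)$ are the *corner values* of $I$. The four convex functions $G_I(\cdot,b)$ and $G_I(a,\cdot)$ are its *side functions*. The side functions of a single edge are affine.

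## 3. Review of the threshold theorem.

The method of this section is Hochbaum's [9]. We include the short proofs because we need prescribed boundary values.

Fix a span $I=[l,r]$. For $\alpha\in[0,1)$ and a labeling $y\in\{0,1\}^{I}$, define the cut function

$$E_\alpha(y)=\sum_{l<i<r}f_i'(\alpha)\,y_i+\sum_{l\le i<r}g_i(y_i,y_{i+1}).$$

Let $W_\alpha^{ab}$ be its minimum subject to $y_l=a$ and $y_r=b$.

**LEMMA 3.1** (nested cut property). *This minimum has a greatest minimizer $Y_\alpha^{ab}$, which is nonincreasing in $\alpha$ and nondecreasing in $a$ and $b$.*

*Proof.* Let $\alpha\le\bar\alpha$, $a\ge\bar a$, and $b\ge\bar b$. Let $y$ and $\bar y$ be minimizers for $(\alpha,a,b)$ and $(\bar\alpha,\bar a,\bar b)$. Each $g_i$ is submodular and $f_i'(\alpha)\le f_i'(\bar\alpha)$, so

$$E_\alpha(y\vee\bar y)+E_{\bar\alpha}(y\wedge\bar y)\le E_\alpha(y)+E_{\bar\alpha}(\bar y).$$

The labelings on the left have boundary labels $(a,b)$ and $(\bar a,\bar b)$. Hence $y\vee\bar y$ is a minimizer for $(\alpha,a,b)$. Equal parameters give the existence of a greatest minimizer, and general parameters give the monotonicity. ∎

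**THEOREM 3.2** (threshold theorem). *Given $u,v\in[0,1]$, put $a(\alpha)=\mathbf 1[u>\alpha]$ and $b(\alpha)=\mathbf 1[v>\alpha]$. Problem (2.1) has a greatest optimal solution $x(u,v)$, and*

$$
x(u,v)=\int_0^1Y_\alpha^{a(\alpha)b(\alpha)}\,d\alpha,
\qquad
G_I(u,v)=F_I(0)+\int_0^1W_\alpha^{a(\alpha)b(\alpha)}\,d\alpha .
\tag{3.1}
$$

*Proof.* The cost of any feasible $x$ equals $F_I(0)+\int_0^1E_\alpha(\mathbf 1[x>\alpha])\,d\alpha$. It is therefore at least the second expression in (3.1).

By Lemma 3.1, the integrand $Y_\alpha^{a(\alpha)b(\alpha)}$ is nonincreasing in $\alpha$. Its integral $\hat x$ thus satisfies $\mathbf 1[\hat x>\alpha]=Y_\alpha^{a(\alpha)b(\alpha)}$ for all but finitely many $\alpha$, and attains the bound.

If $x$ is also optimal, then $\mathbf 1[x>\alpha]$ is a minimizer for almost every $\alpha$, and so lies below $Y_\alpha^{a(\alpha)b(\alpha)}$. Integrating gives $x\le\hat x$. ∎

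Formula (3.1) also shows that $G_I$ is continuous. We will often use the following *restriction property*: on any subspan, $x(u,v)$ is the greatest solution for the values that it takes at the two ends of that subspan. Otherwise a substitution would produce a better or a greater solution.

**COROLLARY 3.3.** *Let $k$ be an interior position, and put $\beta^{ab}=x_k(a,b)$. Then $\beta^{ab}$ is nondecreasing in $a$ and $b$, and*

$$
x_k(u,v)=\max\{\beta^{00},\ \min(u,\beta^{10}),\ \min(v,\beta^{01}),\ \min(u,v,\beta^{11})\}.
\tag{3.2}
$$

*In particular, $x_k(u,b)=\operatorname{clip}(u,\beta^{0b},\beta^{1b})$ and $x_k(u,u)=\operatorname{clip}(u,\beta^{00},\beta^{11})$.*

*Proof.* The monotonicity follows from Lemma 3.1 and (3.1). For all but finitely many $\alpha$, each side of (3.2) exceeds $\alpha$ exactly when $\beta^{a(\alpha)b(\alpha)}>\alpha$. ∎

**COROLLARY 3.4.** *The value function is determined by its side functions:*

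$$
G_I(u,v)=\begin{cases}G_I(u,1)+G_I(0,v)-G_I(0,1)&\text{if }u\le v,\\ G_I(u,0)+G_I(1,v)-G_I(1,0)&\text{if }u\ge v.\end{cases}
\tag{3.3}
$$

*Proof.* Let $u\le v$, and apply (3.1) to each term. On $[0,u)$, $[u,v)$, and $[v,1)$ the integrands on the right combine to $W^{11}_\alpha$, $W^{01}_\alpha$, and $W^{00}_\alpha$, respectively. These are the integrands on the left. The other case is symmetric. ∎

## 4. Overview of the data structure.

We keep a binary tree of spans, of height $O(\log n)$. The root is $[0,n+1]$, and the leaves are the edges. An internal node $I=[l,r]$ has a *middle position* $k$ and children $L=[l,k]$ and $R=[k,r]$.

Each internal node stores the breakpoints of $F_I$ in a balanced search tree (Appendix A). It also stores a *record* of constant size, with four parts:

1. the four *thresholds* $\beta_I^{ab}=x_k(a,b)$;
2. the four corner values $G_I(a,b)$;
3. the right derivatives of $G_I(\cdot,b)$ at $\beta_I^{0b}$ and $\beta_I^{1b}$, and of $G_I(a,\cdot)$ at $\beta_I^{a0}$ and $\beta_I^{a1}$, omitting any at the point $1$;
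4. the set $Z_I$ of those $u$ for which $x(u,u)$ is constant on $I$.

For a leaf, $Z_I=[0,1]$. For an internal node, Corollary 3.3 and the restriction property give

$$Z_I=Z_L\cap Z_R\cap[\beta_I^{00},\beta_I^{11}],\tag{4.1}$$

so $Z_I$ is an interval, possibly empty.

By (3.2), the thresholds turn the values at the two ends of a node into the value at its middle in constant time. They therefore encode the whole solution. A record depends only on the data within its span, so a change affects the records on one root path.

The difficulty is to recompute a record. A side function may have as many pieces as its span has positions, and one change can alter all of them. Evaluating it through (2.2) would visit both children at every level. We show next that one child always suffices.

## 5. Computing the records.

**THEOREM 5.1.** *Let $I$ be a node whose subtree has height $j$. Suppose that the search trees in this subtree, and the records below $I$, are available. Then the record of $I$ can be computed in $O(j^2\log(j+1))$ time. Once this is done, $G_I(u,v)$ can be evaluated in $O(j^2)$ time. If there are no breakpoints, both bounds are $O(j)$.*

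The proof occupies sections 5.1 and 5.2. It rests on the following lemma.

**LEMMA 5.2.** *Let $I$ have middle position $k$ and children $L$ and $R$. Fix $b$, and put $p=\beta_I^{0b}$ and $p'=\beta_I^{1b}$.*

(a) *For $u\le p$, $\quad G_I(u,b)=G_L(u,1)+G_I(0,b)-G_L(0,1)$.*

(b) *For $u\ge p'$, $\quad G_I(u,b)=G_L(u,0)+G_I(1,b)-G_L(1,0)$.*

(c) *If $p<p'$, then for $p\le u\le p'$, $\quad G_I(u,b)=F_L(u)+f_k(u)+G_R(u,b)$.*

*The mirror statements hold for $G_I(a,\cdot)$, with the roles of $L$ and $R$ exchanged.*

*Proof.* (a) By Corollary 3.3, $x_k(u,b)=p$. Hence $G_I(u,b)=G_L(u,p)+f_k(p)+G_R(p,b)$. Since $u\le p$, (3.3) shows that $G_L(u,p)-G_L(u,1)$ does not depend on $u$. So $G_I(u,b)-G_L(u,1)$ is constant on $[0,p]$, and its value is found by setting $u=0$.

(b) The argument is the same, with the second case of (3.3) and with $u=1$.

(c) Let $p<u<p'$, so that $x_k(\cdot,b)$ is the identity near $u$. Let $i$ be an interior position of $L$. By Corollary 3.3, applied to position $i$ of $I$, the function $x_i(\cdot,b)$ is a clip function. If $x_i(u,b)\ne u$, this function is constant near $u$.

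By the restriction property on $[i,r]$, the value $x_k(\cdot,b)$ is determined by $x_i(\cdot,b)$ and $b$. It would then be constant near $u$ as well, which is a contradiction.

Thus $x(u,b)$ equals $u$ on all of $L$, and the separation terms in $L$ vanish. This proves the formula on $(p,p')$. Continuity extends it to the endpoints. ∎

In each case just one side function of one child remains. The other summands are constants or plain sums of deviation functions.

### 5.1. Terms and probes.

A *term* is a convex function $h$ on $[0,1]$, together with a *probe* $p_h\in[0,1]$ and the slope $\sigma_h=h'(p_h)$. If $p_h=1$, the slope is never used and is set to $0$.

Our procedures keep an interval $[lo,hi]$, with $lo<hi$, that only shrinks. When $p_h\le lo$ or $p_h\ge hi$, the term can be *resolved* in constant time. This means that it is replaced by $O(1)$ terms and a convex polynomial of degree at most two, whose sum equals $h$ on $[lo,hi]$. There are two kinds of terms.

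**Sum terms.** The function is some $F_J$ or $f_k$, and the term points to a node of its search tree. The probe is the breakpoint stored at that node. To resolve the term, move to the right child if $p_h\le lo$, and to the left child otherwise. When there is no such child, the function has a single piece on $[lo,hi]$, and the term is replaced by that polynomial. A function with no breakpoints is replaced at once. Appendix A shows that each step, including the new slope, takes constant time.

**Side terms.** The function is a side function of a node $J$. If $J$ is a leaf, the function is affine and is replaced at once. Otherwise let $p\le p'$ be its two thresholds in Lemma 5.2. The probe is initially $p$, and the rules are as follows.

- With probe $p$: if $hi\le p$, apply part (a) of the lemma. If $p\le lo$, change the probe to $p'$.
- With probe $p'$: if $p'\le lo$, apply part (b). If $hi\le p'$, apply part (c), which is valid because $p\le lo<hi\le p'$.

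The slopes and constants needed here are read from the records.

**LEMMA 5.3.** *Start from one side term of a node of height $j$. At most $2j$ sum terms are ever created, and $O(j^2)$ resolutions eliminate all terms. If there are no breakpoints, $O(j)$ resolutions suffice.*

*Proof.* There is at most one side term at any time. It descends one level after at most two resolutions, and creates at most two sum terms per level. A span of height at most $j$ has $O(2^j)$ breakpoints, so every search tree involved has height $O(j)$. ∎

To evaluate a side function at $z<1$, resolve all terms with $[lo,hi]=[z,z+\delta]$ for an infinitesimal $\delta>0$. That is, take the branch $p_h\le lo$ exactly when $p_h\le z$. The resulting polynomial agrees with the function on a right neighborhood of $z$, so it gives both the value and the right derivative. This takes $O(j^2)$ time, or $O(j)$ without breakpoints, and does not use the stored slopes.

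At $z=1$ the value is a corner value. Formula (3.3) then evaluates $G_I(u,v)$ within the same bounds.

### 5.2. Finding a threshold.

By (2.2), $\beta_I^{ab}$ is the greatest minimizer of

$$\varphi(z)=G_L(a,z)+f_k(z)+G_R(z,b),$$

and $G_I(a,b)$ is its minimum. A search that evaluates $\varphi$ in full at each step would cost $O(j^3)$. The next procedure avoids this by letting each term keep its own probe.

**Minimize**
**input:** terms whose sum is $\varphi$.
**output:** the greatest minimizer $z^*$ of $\varphi$ on $[0,1]$, and $\varphi(z^*)$.

```
begin
1   lo := 0; hi := 1; Q := 0; H := the input terms;
    {every polynomial produced by a term is added to Q}
2   while H is not empty:
3       p- := the smallest probe in H; p+ := the largest probe in H;
4       if p- <= lo then resolve a term with probe p-;
5       else if p+ >= hi then resolve a term with probe p+;
6       else if Q'(p+) + (sum of the slopes in H) > 0 then hi := p+;
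7       else lo := p-;
8   end while
9   return the greatest minimizer of Q on [lo, hi] and the minimum value;
end
```

**LEMMA 5.4.** *Minimize is correct. On $O(1)$ input terms from a subtree of height $j$ it takes $O(j^2\log(j+1))$ time, or $O(j)$ time if there are no breakpoints.*

*Proof.* We maintain three invariants: $z^*\in[lo,hi]$; the polynomial $Q$ is convex; and $\varphi=Q+\sum_{h\in H}h$ on $[lo,hi]$. Resolutions preserve all three.

At line 6 every probe lies in the open interval $(lo,hi)$. Right derivatives of convex functions are nondecreasing, so

$$\varphi'(p^-)\ \le\ Q'(p^+)+\sum_{h\in H}\sigma_h\ \le\ \varphi'(p^+).$$

If the middle expression is positive, then $\varphi$ is strictly increasing to the right of $p^+$, and $z^*\le p^+$. Otherwise $\varphi$ is nonincreasing on $[0,p^-]$, and $z^*\ge p^-$. So lines 6 and 7 preserve the invariants, and they keep $lo<hi$. At termination $\varphi=Q$ on an interval containing $z^*$, which justifies line 9.

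Each change of $lo$ or $hi$ is followed by a resolution. By Lemma 5.3 there are $O(j^2)$ iterations, and $|H|=O(j)$. We keep the probes in a balanced search tree and the slopes in a running sum, so an iteration costs $O(\log(j+1))$. Without breakpoints there are $O(j)$ iterations and $|H|=O(1)$. ∎

*Proof of Theorem* 5.1. Four calls to Minimize give the thresholds and corner values of $I$. With these in place, eight evaluations as in section 5.1 give the slopes. Formula (4.1) gives $Z_I$. The evaluation of $G_I(u,v)$ was described in section 5.1. ∎

### 5.3. The complete algorithm.

*Proof of Theorem* 1.1.

**Preprocessing.** Build a perfectly balanced tree. The search trees are obtained by merging sorted lists, in $O(n\log n)$ time and space. There are $O(n/2^j)$ nodes of height $j$, so by Theorem 5.1 all records take $O(n)$ time.

**Updates.** If $f_i$ changes, the affected nodes are the one with middle position $i$ and its ancestors. Their search trees are updated in $O(\log^2 n)$ total time. If an edge changes, the affected nodes are the ancestors of its leaf. In both cases we recompute $O(\log n)$ records from the bottom up. Theorem 5.1 gives (a), and Appendix B gives (b).

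**Estimates.** The optimal value is a corner value of the root. To find $x_i^*$, start at the root with end values $(0,0)$. At each node, compute the middle value by (3.2), and pass the appropriate pair of end values to the child that contains $i$. Stop when $i$ is the middle position. The restriction property proves correctness, and the time is $O(\log n)$.

To list the pieces of $x^*$, descend into both children. Stop at leaves, and at nodes $J$ whose end values satisfy $u=v\in Z_J$. Every expanded node contains an edge whose two ends have different values. There are at most $\kappa+1$ such edges, counting the dummy ones. Hence $O(\kappa\log n)$ nodes are visited. This proves (c).

**Subintervals.** Set the coefficients of the edges $(l-1,l)$ and $(r,r+1)$ to zero. The problem decouples, and on $l,\dots,r$ the solution $x^*$ is the greatest solution of the restricted problem.

The span $[l-1,r+1]$ is a concatenation of $O(\log n)$ nodes. Find $x^*$ at their ends by (c). The restricted optimal value is the sum of $G_J$ over these nodes, evaluated at those end values, plus $f_i(x_i^*)$ for each position $i$ at which two of them meet. This takes $O(\log^3 n)$ time, or $O(\log^2 n)$ without breakpoints. Finally, restore the two edges. This proves (d). ∎

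*Remark* 5.5. For piecewise linear deviations, $Q$ is affine and every threshold is a breakpoint or an endpoint of the range. If the data are integers of $O(\log n)$ bits, we may work on the original scale with integers of $O(\log n)$ bits throughout. The bounds then hold on a word RAM.

## 6. Extending the algorithm.

### 6.1. All tuning parameters at once.

Suppose that $d_{i,i+1}=\lambda$ and $d_{i+1,i}=\lambda'$ on every edge of (1.1). The fused lasso has $\lambda=\lambda'$, and nearly isotonic regression has $\lambda'=0$. For fixed data and least squares deviations, the dependence on $\lambda$ is computed by path algorithms [11, 22]. Changing $\lambda$ alters every edge, so Theorem 1.1 does not apply directly.

**THEOREM 6.1.** *Suppose that a number $M$ exceeding $\sum_i\sup|f_i'|$ at all times is known. The deviation functions can be replaced, and positions inserted and deleted, within the bounds of Theorem 1.1, while supporting the following query: given $i$ and $\lambda,\lambda'\ge0$, return $x_i^*$ for these penalties. A query takes $O(\log^4 n)$ time for piecewise linear deviations and $O(\log^6 n)$ time in general.*

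*Proof.* Fix $\alpha$ and write $w_t=f_t'(\alpha)$. For the cut function of the whole path, let $\Delta(\alpha)$ be the minimum with $y_i=1$ minus the minimum with $y_i=0$.

Let $m_t$ be the corresponding difference, for $y_t=1$ against $y_t=0$, contributed by the positions and edges to the left of $t$. Minimizing over $y_t$ gives the usual message recursion [12, 14]:

$$m_1=0,\qquad m_{t+1}=\operatorname{clip}(m_t+w_t,\,-\lambda,\,\lambda').\tag{6.1}$$

Then $\Delta(\alpha)=m_i+w_i+\bar m_i$, where $\bar m_i$ is defined symmetrically from the right. The function $\Delta$ is nondecreasing and right continuous. By Theorem 3.2,

$$x_i^*=\inf\{\alpha:\Delta(\alpha)>0\},$$

with value $1$ if the set is empty. We show how to compute $m_i$ in $O(\log^3 n)$ time. The computation of $\bar m_i$ is its mirror image.

*The effect of one node.* Consider the interior positions of a node $J$. Let $S_t$ be the sum of the $w$'s that remain after the first $t$ of them. Thus $S_0=F_J'(\alpha)$, and the last $S_t$ is $0$. Let $S^-$ and $S^+$ be the smallest and largest $S_t$.

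Let a message $m\in[-\lambda,\lambda']$ enter these positions. By (6.1), the current message plus $S_t$ is obtained from $m+S_0$ by projecting successively onto the intervals $[S_t-\lambda,S_t+\lambda']$. A composition of projections onto intervals is the projection onto their intersection if that is nonempty, and is constant otherwise. Hence there are two cases.

- If $S^+-S^-\le\lambda+\lambda'$, call $J$ *narrow*. The outgoing message is $\operatorname{clip}(m+S_0,\ S^+-\lambda,\ S^-+\lambda')$.
- Otherwise call $J$ *wide*. The outgoing message does not depend on $m$.

*Computing $S^-$ and $S^+$.* We maintain two copies of the data structure with the same tree. In the first, every edge has coefficients $(\lambda,\lambda')=(M,0)$. In the second, every edge has $(0,M)$. This includes the dummy edges.

By (3.1), the right derivative of $G_J(a,\cdot)$ at $\alpha$ is $W_\alpha^{a1}-W_\alpha^{a0}$. This is the message that leaves $J$ when its left end has label $a$.

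In the first copy, with $a=0$, the message starts at $0$ and follows $m\mapsto\min(0,m+w_t)$. It ends at $S^-$. In the second copy, with $a=1$, it starts at $0$ and follows $m\mapsto\max(0,m+w_t)$. It ends at $S^+$. The clip at $\pm M$ is never reached. So $S_0$, $S^-$, and $S^+$ cost $O(\log^2 n)$ per node.

*Computing $m_i$.* Let $\operatorname{out}(J)$ be the message that leaves $J$ when $0$ enters. It is $0$ for a leaf. Let $J$ have children $L,R$ and middle position $k$. If $R$ is wide, then $\operatorname{out}(J)=\operatorname{out}(R)$. Otherwise $\operatorname{out}(J)$ is obtained from $\operatorname{out}(L)$ by one step of (6.1) at $k$, followed by the formula for the narrow node $R$. So $\operatorname{out}(J)$ requires a single descent.

Now split $[0,i]$ into $O(\log n)$ nodes. If one of them is wide, compute $\operatorname{out}$ for the last wide node. If none is, start with $0$ at the left end. Pass the message through the remaining narrow nodes and the positions at which they meet. Altogether $O(\log n)$ nodes are examined, so $\Delta(\alpha)$ costs $O(\log^3 n)$.

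*Finding $x_i^*$.* For piecewise linear deviations, $\Delta$ changes only at breakpoints. A binary search in the search tree of the root gives $x_i^*$ in $O(\log^4 n)$ time.

In general we use parametric search [17]. Run the computation of $\Delta$ with $\alpha$ as an indeterminate in an open interval whose closure contains $x_i^*$. Each of its $O(\log^3 n)$ comparisons is between affine functions of $\alpha$. If they cross at a point $p$ inside the interval, compute $\Delta(p)$. Keep the part below $p$ if $\Delta(p)>0$, and the part above $p$ otherwise. At the end $\Delta$ is a known affine function on the interval, and $x_i^*$ is read off. ∎

### 6.2. Cycles.

**COROLLARY 6.2.** *Parts* (a) *and* (c) *of Theorem 1.1 also hold when the positions form a cycle.*

*Proof.* Cut the cycle at a position with deviation function $f_0$. Use its two copies as the ends of the root span $I$, with the actual coefficients on their edges. By (3.3), the optimal value is the minimum of

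$$f_0(u)+G_I(u,1)+G_I(0,u)-G_I(0,1).$$

One call to Minimize after each update finds this minimum and the greatest minimizer $u^*$. Queries then start from the end values $(u^*,u^*)$. ∎

## 7. An application and a lower bound.

### 7.1. Piecewise monotone regression.

We are given $k$ directions, each either nondecreasing or nonincreasing. The problem is to minimize $\sum_if_i(x_i)$ over those $x\in[A,B]^n$ whose positions can be split into $k$ consecutive, possibly empty, intervals, on which $x$ has the prescribed directions. Alternating directions give regression with a bounded number of turning points [6]. The case of two pieces is unimodal regression [21].

**THEOREM 7.1.** *For deviation functions as in (1.1), this problem is solved in $O(kn\log^3 n\log\log n)$ time. For least squares the time is $O(kn\log^2 n)$.*

*Proof.* Fix a direction. For $0\le l\le r\le n$, let $C(l,r)$ be the least cost of a monotone fit on positions $l+1,\dots,r$, with $C(l,l)=0$. Each entry is one query of Theorem 1.1(d), in a structure built for that direction.

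We claim that

$$C(l,r)+C(l',r')\le C(l,r')+C(l',r)\qquad(l\le l'\le r\le r').\tag{7.1}$$

Take the nondecreasing direction. Let $x$ be optimal on $(l,r']$ and let $x'$ be optimal on $(l',r]$. Form two sequences:

- $x$ on $(l,l']$, followed by $\max(x,x')$ on $(l',r]$;
- $\min(x,x')$ on $(l',r]$, followed by $x$ on $(r,r']$.

Both are nondecreasing, and together they cost the same as $x$ and $x'$. This proves (7.1). For the other direction, exchange $\max$ and $\min$.

For $l>r$ set $C(l,r)=\Lambda(l-r)$, where $\Lambda=1+2\sum_i\max|f_i|$. Then

$$C(l,r)+C(l+1,r+1)\le C(l,r+1)+C(l+1,r)$$

for all indices. For $l<r$ this is (7.1), for $l=r$ it follows from the size of $\Lambda$, and for $l>r$ it is an equality. Thus $C$ is a Monge matrix.

Let $C_t$ be this matrix for the $t$th direction, and let $V_t(r)$ be the least cost of fitting the first $r$ positions with the first $t$ pieces. Then $V_1(r)=C_1(0,r)$ and

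$$V_t(r)=\min_{l}\,\{V_{t-1}(l)+C_t(l,r)\}.$$

The choice of $\Lambda$ ensures that no minimum occurs at $l>r$. The algorithm of [2] finds all column minima of an $(n+1)\times(n+1)$ Monge matrix with $O(n)$ evaluations. So $O(kn)$ queries give $V_k(n)$ and the optimal intervals. The fit on each interval is then computed separately. ∎

### 7.2. A lower bound.

We use Larsen's theorem [15] on weighted range counting. In that problem, $\nu$ points of a $\nu\times\nu$ grid are inserted, with nonnegative integer weights of $\Theta(\log\nu)$ bits. A query asks for the total weight of the points dominated by a given grid point. In the cell probe model with cells of $w$ bits, worst-case update time $t_u$ and query time $t_q$ satisfy

$$t_q=\Omega\big((\log\nu/\log(wt_u))^2\big).$$

**THEOREM 7.2.** *In the cell probe model with cells of $\Theta(\log n)$ bits, any deterministic structure that supports the updates of Theorem 1.1(a) and returns the optimal value has an operation with worst-case time $\Omega((\log n/\log\log n)^2)$. This holds for piecewise linear deviations with integer data of $O(\log n)$ bits.*

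*Proof.* Let $t$ bound the time of every operation. We may assume $t\le\log^2 n$. Put $\nu=\lfloor\sqrt{n-1}\rfloor$ and $[A,B]=[0,\nu+1]$. Choose $M=\nu^{O(1)}$ larger than any possible total weight.

Reserve position $1$, and follow it by $\nu$ consecutive groups of $\nu$ positions. Initially all deviations are zero, and all coefficients equal $2M$. This forces equality across every edge that keeps these coefficients. The initial state is fixed and can be built into the algorithm.

If the $j$th inserted point is $(\xi,\eta)\in\{1,\dots,\nu\}^2$, with weight $\omega$, give the $j$th position of group $\xi$ the function $\omega(z-\eta)_+$.

To answer a query $(\xi,\eta)$, set the coefficients of the edge after group $\xi$, if there is one, to zero. Then set $f_1(z)=M|z-\theta|$. The positions after that edge contribute zero, and those before it all take the value $\theta$. The optimal value is therefore

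$$\sum_{\xi_j\le\xi}\omega_j(\theta-\eta_j)_+ .$$

Its difference between $\theta=\eta+1$ and $\theta=\eta$ is the required weight. The query simulates these $O(1)$ updates in private memory. Hence $t_u,t_q=O(t)$, and Larsen's theorem gives the claim. ∎

## 8. Concluding remarks.

The exact solution of GIMR, and of its piecewise quadratic generalization, can be maintained on a path under arbitrary local changes in polylogarithmic time. The reason is structural. The value function of a span splits into side functions, and at any argument a side function involves the side function of only one child.

The $O(\log n)$ cost per breakpoint of the sweep in [10] cannot be attained as a worst-case bound for arbitrary changes, by Theorem 7.2. A gap of about one logarithmic factor remains between that theorem and Theorem 1.1. Our arguments use the path structure and the $\ell_1$ form of the separation terms, and we make no claim for trees or for general convex separation functions. The algorithm has not been evaluated experimentally.

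## Appendix A. Search trees for sums of deviation functions.

A piecewise quadratic function is stored as its leftmost polynomial, together with a *difference polynomial* at each breakpoint in $(0,1)$. The difference polynomial is the piece on the right minus the piece on the left.

For $F_I$, the distinct breakpoints of its summands are the keys of a red-black tree [16]. Each key stores the sum of the difference polynomials at that point and the number of summands that contribute to it. Each tree node also stores the sum of the difference polynomials in its subtree. Adding or removing one $f_i$ takes $O(\log n)$ time in the worst case.

A sum term carries a polynomial $P$: the leftmost polynomial plus the differences at all keys that precede its current subtree. The piece immediately to the right of the probe is $P$, plus the sum in the left subtree, plus the difference at the probe. This gives the slope in constant time.

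On a move to the right, that piece becomes the new $P$. On a move to the left, $P$ is unchanged. When the pointer leaves the tree, $P$ is the piece between two consecutive keys, or between a key and an end of the range. These two points enclose $[lo,hi]$. The polynomial $P$ is convex because it is a piece of a convex function on an interval of positive length.

## Appendix B. Inserting and deleting positions.

The tree of spans is a binary search tree on the positions, whose external nodes are the edges. Positions are located by subtree counts.

An insertion replaces one leaf by an internal node with two leaves. A deletion is the usual search tree deletion, and merges the two leaves adjacent to the position. In both cases only nodes on at most two root paths change. The set of interior positions of each such node changes by $O(1)$ elements. Their search trees and records are therefore updated within the bound of Theorem 1.1(a).

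We keep the tree balanced by partial rebuilding [18]. Call a node unbalanced if one child has more than three quarters of its leaves. After an update all unbalanced nodes lie on one root path. We rebuild the subtree of the highest one in perfectly balanced form, before recomputing the records above it. The height is then always $O(\log n)$.

By the preprocessing bound, rebuilding a subtree with $s$ leaves costs $O(s\log s)$. Its root can be unbalanced only if $\Omega(s)$ updates have occurred below it since it was last built. Each update is charged at $O(\log n)$ nodes, so rebuilding adds $O(\log^2 n)$ amortized time per update.
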